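# Variance inequalities in complete metric spaces: convexity, Lipschitz extension and cotype

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the complete metric spaces in which every finitely supported probability measure satisfies a variance inequality with given constants. They are exactly the spaces in which all squared distance functions are strongly convex along common interpolations, which need not be geodesics. The constants correspond exactly. This extends Sturm's characterization of nonpositive curvature to every constant and exponent, and it identifies spaces with a homogeneous variance inequality with the barycentric spaces of Mendel and Naor. We also show that the quadratic variance inequality with constant $K$ implies a Kirszbraun theorem with constant $\sqrt K$. The domain may be any Hilbert space. It may also be any subset of a nonnegatively curved space, provided that this subset is finite or the target is proper. The same method removes the assumption of a Lipschitz barycenter map from theorems of Mendel and Naor on complete barycentric spaces, and answers their question on spectral gaps of matrix powers for these spaces.

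## 1 Introduction

Let $(S,d)$ be a complete metric space, and let $\mathcal P_2(S)$ be the set of Borel probability measures on $S$ with a finite second moment. A barycenter of $P\in\mathcal P_2(S)$ is a minimizer $b^*$ of $b\mapsto\int d(b,x)^2\,dP(x)$. The measure $P$ satisfies a *variance inequality*, with constants $K>0$ and $\beta\in(0,1]$, if it has a barycenter $b^*$ such that, for all $b\in S$,

$$d(b,b^*)^2\le K\Big(\int_S\big(d(b,x)^2-d(b^*,x)^2\big)\,dP(x)\Big)^\beta. \tag{1.1}$$

This is Assumption (A1) of Ahidar-Coutrix, Le Gouic and Paris (2018), on which their rates for empirical barycenters rest. Inequalities of this kind are also central in later work (Le Gouic et al., 2023; Brunel and Serres, 2025). For one choice of the constants, their geometric meaning is classical.

**Theorem** (Sturm, 2003, Theorem 4.9). *Inequality (1.1) holds with $K=\beta=1$ for every $P\in\mathcal P_2(S)$ if and only if $S$ is a CAT(0) space.*

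For other constants, a sufficient condition is known: (1.1) holds if the functions $d(z,\cdot)^2$ are uniformly convex along geodesics, in the sense introduced by Ohta (2007). See Naor and Silberman (2011) and Theorem 10 of Ahidar-Coutrix et al. (2018). The latter authors leave open how much convexity (1.1) implies in return, and raise the question explicitly after their Theorem 13.

The naive converse is false. A spherical cap of radius between $\pi/4$ and $\pi/2$ satisfies (1.1) with $\beta=1$, although $d(z,\cdot)^2$ is not convex on it (Example 6). Barycenters in balls of this size have recently been studied by Boukhateb, Brunel and Stromme (2026) and by Schötz (2026).

Our main result says that an exact converse holds once interpolation is allowed to leave geodesics. We state it here for $\beta=1$.

**Theorem** (see Theorems 2 and 3). *For a complete metric space $S$ and $K\ge1$, the following statements are equivalent.*

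*(i) Every $P\in\mathcal P_2(S)$ satisfies (1.1) with constant $K$ and $\beta=1$.*

*(ii) For all $x,y\in S$ and $t\in(0,1)$, there is $m\in S$ such that, for all $z\in S$,*

$$d(z,m)^2\le(1-t)\,d(z,x)^2+t\,d(z,y)^2-\frac{t(1-t)}K\,d(x,y)^2 .$$

*(iii) For every finitely supported probability measure $\mu$ on $S$, there is $m\in S$ such that, for all $z\in S$,*

$$d(z,m)^2+\frac1K\int_S d(m,x)^2\,d\mu(x)\le\int_S d(z,x)^2\,d\mu(x).$$

No geodesic, curvature or compactness assumption is made. Property (iii) defines the *2-barycentric* spaces of Mendel and Naor (2013), which are basic in the theory of Lipschitz extension and coarse embedding. It differs from (i) in the position of the constant. In (i), the term $d(b,b^*)^2$ may be discounted. In (iii), the distance to $z$ has coefficient one, so the inequality can be iterated without loss.

The two properties turn out to be dual to each other. The closest precedent we know is in learning theory. There, van Erven et al. (2015) compare conditions that assign a predictor to each data distribution with conditions, such as the mixability of Vovk (1998), that assign a predictor to each mixture of predictors. Their equivalences concern exponential moments and rely on a minimax hypothesis. Here the variance inequality itself supplies both the minimax property and the necessary compactness.

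Section 2 states the characterization for all exponents, and for barycenters constrained to a subset.

Section 3 shows that the variance inequality implies Lipschitz extension theorems. For $K=1$, the constant we obtain is that of Kirszbraun (1934) and of Lang and Schroeder (1997). For general barycentric targets, the previous result is that of Mendel and Naor (2013), which builds on Ball (1992). It requires the barycenter map to be Lipschitz for a Wasserstein metric, and its bound depends on that Lipschitz constant. We need no such assumption.

Section 4 removes the same assumption from their results on metric Markov cotype and spectral gaps. It also shows that the Wasserstein space over $\mathbb R^3$ has no coarse or uniform embedding into a space where all measures satisfy (1.1), for any fixed $K$ and $\beta$.

All our results concern variance inequalities that hold for a whole convex class of measures, and not for a single $P$. Proofs are given in Section 5. Appendix A recalls the definitions and the two external geometric results that we use.

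## 2 Variance inequalities and convexity

Throughout, $(S,d)$ is a nonempty complete metric space, $\alpha\ge1$ and $c>0$. For $t\in(0,1)$, set

$$\theta_\alpha(t):=\min_{0\le s\le1}\big((1-t)s^\alpha+t(1-s)^\alpha\big).$$

Then $\theta_2(t)=t(1-t)$ and $\theta_\alpha(1/2)=2^{-\alpha}$. By the triangle inequality, for all $x,y,m\in S$,

$$(1-t)\,d(m,x)^\alpha+t\,d(m,y)^\alpha\ge\theta_\alpha(t)\,d(x,y)^\alpha. \tag{2.1}$$

For every $\eta\in(0,1)$ we have $\min\{(1-t)\eta^\alpha,\,t(1-\eta)^\alpha\}\le\theta_\alpha(t)\le t$. Hence

$$\lim_{t\to0}\theta_\alpha(t)/t=1. \tag{2.2}$$

The first result holds for arbitrary loss functions.

**Definition 1.** Let $(\ell_z)_{z\in Z}$ be a nonempty family of continuous functions $S\to[0,\infty)$.

- The family satisfies the *$(\alpha,c)$-variance inequality* if, for every finite convex combination $F$ of its members, there is $b\in S$ such that
$$F(b)+c\,d(b,y)^\alpha\le F(y)\qquad\text{for all }y\in S.$$
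- The family is *simultaneously $(\alpha,c)$-convex* if, for all $x,y\in S$ and $t\in(0,1)$, there is $m\in S$ such that
$$\ell_z(m)\le(1-t)\,\ell_z(x)+t\,\ell_z(y)-c\,\theta_\alpha(t)\,d(x,y)^\alpha\qquad\text{for all }z\in Z. \tag{2.3}$$

The essential feature of (2.3) is that $m$ does not depend on $z$.

**Theorem 2.** *A family satisfies the $(\alpha,c)$-variance inequality if and only if it is simultaneously $(\alpha,c)$-convex.*

We now take the losses to be powers of the distance. Fix $1\le p\le\alpha$. For a probability measure $P$ on $S$, write

$$F_P(y):=\int_S d(x,y)^p\,dP(x),\qquad V(P):=\inf_{y\in S}F_P(y).$$

**Assump. (V):** For every finitely supported probability measure $P$ on $S$, there is $b(P)\in S$ such that

$$V(P)+c\,d(b(P),y)^\alpha\le F_P(y)\quad\text{for all }y\in S,\qquad\text{and}\qquad F_P(b(P))=V(P). \tag{2.4}$$

The point $b(P)$ is then the unique minimizer of $F_P$, and $b(\delta_x)=x$. Inequality (1.1) corresponds to

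$$p=2,\qquad\alpha=2/\beta,\qquad c=K^{-1/\beta}. \tag{2.5}$$

**Theorem 3.** *The following statements are equivalent, with the same $p$, $\alpha$ and $c$.*

*(a) Assumption (V) holds.*

*(b) Property (2.4) holds for every Borel probability measure with a finite moment of order $p$.*

*(c) The family $(d(z,\cdot)^p)_{z\in S}$ is simultaneously $(\alpha,c)$-convex.*

*(d) For every finitely supported probability measure $\mu$ on $S$, there is $m\in S$ such that, for all $z\in S$,*

$$d(z,m)^p+c\int_S d(m,x)^\alpha\,d\mu(x)\le\int_S d(z,x)^p\,d\mu(x). \tag{2.6}$$

*In particular, a complete space is $q$-barycentric with constant $c^{-1/q}$ if and only if it satisfies (V) with $p=\alpha=q$.*

Ahidar-Coutrix et al. (2018) also consider barycenters constrained to a set $B$. Theorem 2 covers this case, with $B$ as the ambient space and $\ell_z=d(z,\cdot)^2$.

**Corollary 4.** *Let $B\subset S$ be closed and nonempty, let $Z\subset S$ be nonempty, and let $K>0$ and $\beta\in(0,1]$. The following statements are equivalent.*

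*(a) For every finitely supported $P$ on $Z$, there is $b^*\in B$ that minimizes $\int d(\cdot,x)^2dP(x)$ over $B$ and satisfies (1.1) for all $b\in B$.*

*(b) For all $x,y\in B$ and $t\in(0,1)$, there is $m\in B$ such that, for all $z\in Z$,*

$$d(z,m)^2\le(1-t)\,d(z,x)^2+t\,d(z,y)^2-K^{-1/\beta}\,\theta_{2/\beta}(t)\,d(x,y)^{2/\beta}.$$

**Remark 5.** Take $p=\alpha=2$ and $c=1$ in Theorem 3(c). The choices $z=x$ and $z=y$ give $d(x,m)\le t\,d(x,y)$ and $d(y,m)\le(1-t)\,d(x,y)$. So $m$ lies between $x$ and $y$, the complete space $S$ is geodesic, and (2.3) is the CAT(0) inequality. This recovers Sturm's theorem.

For $c<1$, the point $m$ cannot always be chosen on a geodesic from $x$ to $y$.

**Example 6** (Spherical caps). Let $S$ be a closed ball of radius $r\in(\pi/4,\pi/2)$ in the unit sphere of $\mathbb R^3$, with the angular metric. Then (V) holds with $p=\alpha=2$ and $c=4\cos(r)/\pi^2$. However, there are $x,y,z\in S$ such that the geodesic midpoint of $x$ and $y$ is strictly farther from $z$ than both $x$ and $y$. (See Section 5.4.)

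Together, Theorem 3 and Example 6 settle the question raised after Theorem 13 of Ahidar-Coutrix et al. (2018). Their inequality (3.2) is (2.4) with $p=\alpha=2$ and $c=k/2$. Their inequality (3.1) is (2.6) with the same parameters and with $m=b(\mu)$. They show that the first implies the second near the barycenter, and ask whether this restriction is needed. It is needed if $m$ must be the barycenter, even if $k$ may be decreased. It disappears, with no change in $k$, if $m$ may be another point.

## 3 Lipschitz extension

We begin with Hilbert domains.

**Theorem 7.** *Suppose that $S$ satisfies (V). Let $H$ be a real Hilbert space, let $Z\subset H$ be nonempty, and let $f:Z\to S$ satisfy $d(f(z),f(z'))^p\le\|z-z'\|^2$ for all $z,z'\in Z$. Then $f$ has an extension $g:H\to S$ such that*

$$c\,d(g(x),g(y))^\alpha\le\|x-y\|^2\qquad\text{for all }x,y\in H.$$

The extension is given by a formula. The point $g(x)$ is the limit of the barycenters $b(f_\#\nu)$, as $\nu$ runs along any maximizing sequence for

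$$\Psi_x(\nu):=V(f_\#\nu)-\int_Z\|z-x\|^2\,d\nu(z)-\Big\|\int_Z z\,d\nu(z)-x\Big\|^2 \tag{3.1}$$

among finitely supported probability measures on $Z$. For Hilbert targets, extensions by convex analysis were given by Reich and Simons (2005) and by Azagra, Le Gruyer and Mudarra (2021). Formula (3.1) is in their spirit.

The next result allows nonlinear domains. Recall that a metric space is *proper* if its closed balls are compact.

**Theorem 8.** *Suppose that $S$ satisfies (V). Let $(X,\rho)$ be a metric space, and define $r$ and $\Lambda$ according to one of the following two cases.*

- *$X$ is a subset of a complete geodesic space of nonnegative curvature. Set $r=2$ and $\Lambda=1$.*
- *$X$ has Markov type $r\ge1$ with constant $M\ge1$. Set $\Lambda=3^{r-1}M^r$.*

*Suppose that $X$ is finite or that $S$ is proper. Let $Z\subset X$ be nonempty, and let $f:Z\to S$ satisfy $d(f(z),f(z'))^p\le\rho(z,z')^r$ for all $z,z'\in Z$. Then $f$ has an extension $g:X\to S$ such that*

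$$c\,d(g(x),g(y))^\alpha\le\Lambda\,\rho(x,y)^r\qquad\text{for all }x,y\in X.$$

With the parameters (2.5), and after rescaling the domain, these theorems read as follows.

**Corollary 9.** *Suppose that every finitely supported measure on $S$ satisfies (1.1). Let $(X,\rho)$ be a Hilbert space. Alternatively, let $X$ be a subset of a complete geodesic space of nonnegative curvature, and assume that $X$ is finite or $S$ is proper. Then every $L$-Lipschitz map from a nonempty subset of $X$ to $S$ has an extension $g:X\to S$ such that*

$$d(g(x),g(y))\le\sqrt K\,\big(L\,\rho(x,y)\big)^\beta\qquad\text{for all }x,y\in X.$$

For $\beta=1$ and Hilbert $X$, this is a Kirszbraun theorem with constant $\sqrt K$ for every complete $(2/K,2)$-convex space in the sense of Ahidar-Coutrix et al. (2018), and for the caps of Example 6.

For $p=\alpha=r$, the second case of Theorem 8 multiplies Lipschitz constants by at most $3Mc^{-1/p}$. Corollary 1.12 of Mendel and Naor (2013) also extends to finite sets. Its bound is a universal multiple of $\Gamma^2Mc^{-1/p}$, under the further assumption that the map $\mu\mapsto m$ in (2.6) is $\Gamma$-Lipschitz for the $p$-Wasserstein metric. They use that assumption to convert a measure-valued extension, obtained by duality, into a genuine one. We replace the duality step with a fixed point argument.

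**Remark 10.** Two questions remain open. We do not know whether the finiteness or properness hypothesis in Theorem 8 can be dropped. We also do not know whether every space satisfying (V) with $p=\alpha=2$ has a bi-Lipschitz embedding into a space whose squared distances are strongly convex along geodesics.

## 4 Cotype, spectral gaps and the Wasserstein space

The metric Markov cotype constant $N_q(S)$ and the nonlinear spectral quantity $\gamma_+(A,d^q)$ are defined in Appendix A.

**Theorem 11.** *Suppose that $S$ satisfies (V) with $p=\alpha=q$. Equivalently, let $S$ be a complete $q$-barycentric space with constant $c^{-1/q}$.*

*(a) The space $S$ has metric Markov cotype $q$, and $N_q(S)^q\le2^q+4^q/c$.*

*(b) For every symmetric stochastic matrix $A$ and every integer $t\ge1$,*

$$\gamma_+(A^t,d^q)^{1/q}\le3+\Big(\frac{\gamma_+(A,d^q)}{c\,t}\Big)^{1/q}.$$

Part (a) is Theorem 1.5 of Mendel and Naor (2013) without the Lipschitz barycenter assumption. Its converse is false: $\ell_1$ has metric Markov cotype 2 (OpenAI, 2026), but its barycenters are not unique.

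Part (b) answers, for complete spaces, the question in Section 1.4 of Mendel and Naor (2013). They bound $\gamma_+$ for Cesàro averages of $A$ and ask about powers. Their Theorem 1.10 treats powers when $c=1$ and the barycenter map is Lipschitz. It bounds $\gamma_+(A^t,d^q)$ by the $q$-th power of $\max\{1,q\,\gamma_+(A,d^q)/t\}$, up to constants, whereas our bound is linear in this ratio.

By Theorem 3, the results of Eskenazis, Mendel and Naor (2019) on barycentric spaces hold under (V) when $p=\alpha$. In particular, such spaces have sharp metric cotype. An adaptation of their argument covers all exponents, and gives the following obstruction.

**Theorem 12.** *Suppose that $S$ satisfies (V) for some $1\le p\le\alpha$ and $c>0$. Then $(\mathcal P_2(\mathbb R^3),W_2)$ admits neither a coarse nor a uniform embedding into $S$.*

So enlarging the whole Wasserstein space, or replacing $W_2$ with a uniformly equivalent metric, cannot make (1.1) hold for all measures with fixed constants. Some restriction on the measures, such as the extendibility of geodesics used by Ahidar-Coutrix et al. (2018), cannot be avoided in this way.

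## 5 Proofs

### 5.1 Auxiliary results

The first lemma is a form of the Gale–Nikaido–Debreu lemma from the theory of market equilibrium (Debreu, 1959). For a nonempty finite set $E$, let $\Delta_E$ be the simplex of probability vectors on $E$, and let $\Delta_E^\circ$ be the set of those with positive entries.

**Lemma 13.** *Let $G:\Delta_E^\circ\to\mathbb R^E$ be continuous and bounded, with $\sum_e w_eG_e(w)\le0$ for all $w$. Then $\inf_w\max_eG_e(w)\le0$.*

*Proof.* Fix $\eta>0$. Define

$$T(w)_e:=\frac{e^{G_e(w)/\eta}}{N(w)},\qquad N(w):=\sum_{e'\in E}e^{G_{e'}(w)/\eta}.$$

Since $G$ is bounded, $T$ takes its values in a compact convex subset of $\Delta_E^\circ$. By Brouwer's theorem, $T$ has a fixed point $w$. At this point,

$$G_e(w)=\eta\log w_e+\eta\log N(w).$$

Averaging against $w$ gives $\log N(w)\le-\sum_ew_e\log w_e\le\log|E|$. Hence $G_e(w)\le\eta\log|E|$ for every $e$. Let $\eta\to0$. $\square$

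**Lemma 14.** *Let $(\ell_z)_{z\in Z}$ satisfy the $(\alpha,c)$-variance inequality, and let $A\subset Z$ be finite and nonempty. For $w\in\Delta_A$, let $b_w$ be the minimizer of $F_w:=\sum_{z\in A}w_z\ell_z$. Then $w\mapsto b_w$ is continuous on $\Delta_A$.*

*Proof.* Let $w^n\to w$. There are $\eta_n\to0$ such that $w_z\le(1+\eta_n)w_z^n$ for all $z\in A$ and all large $n$. Since the losses are nonnegative,

$$F_w(b_{w^n})\le(1+\eta_n)F_{w^n}(b_{w^n})\le(1+\eta_n)F_{w^n}(b_w)\longrightarrow F_w(b_w).$$

The variance inequality for $F_w$ gives $b_{w^n}\to b_w$. $\square$

The next lemma is the duality step for finitely many losses.

**Lemma 15.** *Let $(\ell_z)_{z\in Z}$ satisfy the $(\alpha,c)$-variance inequality. Let $A\subset Z$ be finite and nonempty, and let $\mu$ be a finitely supported probability measure on $S$. Then there is $m\in S$ such that*

$$\ell_z(m)+c\int_S d(m,x)^\alpha\,d\mu(x)\le\int_S\ell_z\,d\mu\qquad\text{for all }z\in A.$$

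*Proof.* For $w\in\Delta_A$ and $z\in A$, set

$$G_z(w):=\ell_z(b_w)+c\int_S d(b_w,x)^\alpha\,d\mu(x)-\int_S\ell_z\,d\mu .$$

By Lemma 14, $G$ is continuous on the compact set $\Delta_A$. By the variance inequality,

$$\sum_{z\in A}w_zG_z(w)=\int_S\big(F_w(b_w)+c\,d(b_w,x)^\alpha-F_w(x)\big)\,d\mu(x)\le0 .$$

Lemma 13 and compactness provide $w\in\Delta_A$ with $\max_zG_z(w)\le0$. Take $m=b_w$. $\square$

To pass to infinitely many losses, we use completeness in place of compactness.

**Lemma 16.** *Let $(\ell_z)_{z\in Z}$ be a nonempty family of continuous nonnegative functions on $S$. Suppose that, for every finite $A\subset Z$ and all $x,y\in S$, there is $m\in S$ with*

$$\ell_z(m)\le\tfrac12\ell_z(x)+\tfrac12\ell_z(y)-c\,2^{-\alpha}d(x,y)^\alpha\qquad\text{for all }z\in A. \tag{5.1}$$

*Let $(u_z)_{z\in Z}$ be real numbers such that*

$$C_A:=\{x\in S:\ \ell_z(x)\le u_z\text{ for all }z\in A\}$$

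*is nonempty for every finite $A\subset Z$. Then the sets $C_A$ have a common point.*

*Proof.* Fix $z_0\in Z$, and consider only finite sets $A$ that contain $z_0$. The numbers $s_A:=\inf_{C_A}\ell_{z_0}$ lie in $[0,u_{z_0}]$ and are nondecreasing in $A$. Let $s$ be their supremum. For $\varepsilon>0$, define

$$D(A,\varepsilon):=\{x\in C_A:\ \ell_{z_0}(x)\le s+\varepsilon\}.$$

These sets are closed and nonempty, and the intersection of any two of them contains a third.

Choose $A$ with $s_A\ge s-\varepsilon$, and let $x,y\in D(A,\varepsilon)$. The point $m$ given by (5.1) lies in $C_A$. Therefore

$$s-\varepsilon\le\ell_{z_0}(m)\le s+\varepsilon-c\,2^{-\alpha}d(x,y)^\alpha .$$

So $D(A,\varepsilon)$ has diameter at most $2(2\varepsilon/c)^{1/\alpha}$. The sets $D(A,\varepsilon)$ thus form a Cauchy filter base of closed sets. Since $S$ is complete, they have a common point. $\square$

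Finally, we record two consequences of (V). Let $P=\sum_j\lambda_jP_j$ be a finite convex combination of finitely supported probability measures. Applying (2.4) to each $P_j$ at the point $b(P)$ gives

$$V(P)\ge\sum_j\lambda_jV(P_j)+c\sum_j\lambda_j\,d(b(P),b(P_j))^\alpha. \tag{5.2}$$

We will use (5.2) in the role played by the martingale inequality of Pisier (1975) in the linear theory. Also, by Minkowski's inequality, for all $y\in S$,

$$d(y,b(P))\le F_P(y)^{1/p}+V(P)^{1/p}\le2F_P(y)^{1/p}. \tag{5.3}$$

### 5.2 Proof of Theorem 2

Suppose that the variance inequality holds. Fix $x,y\in S$ and $t\in(0,1)$. Apply Lemma 15 to $\mu=(1-t)\delta_x+t\delta_y$ and use (2.1). This shows that, for every finite $A\subset Z$, some point $m$ satisfies (2.3) for all $z\in A$.

The case $t=1/2$ is hypothesis (5.1). We may therefore apply Lemma 16, with $u_z$ equal to the right-hand side of (2.3). We obtain one point $m$ that satisfies (2.3) for all $z\in Z$.

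Conversely, suppose that the family is simultaneously convex. Let $F$ be a convex combination of its members, and let $v:=\inf F\ge0$. Averaging (2.3) gives, for all $x,y\in S$ and $t\in(0,1)$,

$$v\le(1-t)F(x)+tF(y)-c\,\theta_\alpha(t)\,d(x,y)^\alpha. \tag{5.4}$$

With $t=1/2$, this shows that every minimizing sequence is Cauchy. By continuity, its limit $b$ satisfies $F(b)=v$. Now take $x=b$ in (5.4), subtract $v$, divide by $t$ and let $t\to0$. By (2.2), we get $c\,d(b,y)^\alpha\le F(y)-v$. $\square$

### 5.3 Proof of Theorem 3

The equivalence of (a) and (c) is Theorem 2, and (b) clearly implies (a). If (c) holds and $P$ has a finite moment of order $p$, then $F_P$ is continuous, and integrating (2.3) gives (5.4) for $F=F_P$. The argument following (5.4) then proves (b). Statement (d), applied to two-point measures, implies (c) by (2.1).

It remains to deduce (d) from (a) and (c). Fix $\mu$ and define

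$$\Omega(y):=\int_S d(y,x)^\alpha\,d\mu(x),\qquad\ell_z:=d(z,\cdot)^p+c\,\Omega,\qquad u_z:=F_\mu(z).$$

We check the hypotheses of Lemma 16. Given $x,y\in S$, let $m$ be the point provided by (c) for $t=1/2$. For every $a\in S$, we have

$$d(a,m)^p\le\tfrac12d(a,x)^p+\tfrac12d(a,y)^p .$$

Since $\alpha\ge p$, the same inequality holds with exponent $\alpha$. Hence $\Omega(m)\le\frac12\Omega(x)+\frac12\Omega(y)$, and the family $(\ell_z)_{z\in S}$ satisfies (5.1).

The sets $C_A$ are nonempty by Lemma 15, applied to the family $(d(z,\cdot)^p)_{z\in S}$. Any common point of these sets satisfies (2.6). $\square$

### 5.4 Proof for Example 6

Let $o$ be the center of the cap. The function $\varphi(u)=\arccos(u)^2$ is convex on $(-1,1]$, because

$$\varphi'(\cos\vartheta)=-2\vartheta/\sin\vartheta$$

and $\vartheta/\sin\vartheta$ is increasing on $[0,\pi)$.

Let $P$ be finitely supported, and let $b$ minimize $F_P$ on the compact set $S$. Define

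$$v:=-\frac12\int_S\varphi'(\langle b,x\rangle)\,x\,dP(x).$$

Since $-\varphi'/2\ge1$, we have $\|v\|\ge\langle v,o\rangle\ge\cos r$. The cone over $S$ is convex, so $v/\|v\|\in S$.

The derivative of $F_P$ at $b$ in a tangent direction $\xi$ is $-2\langle\xi,v\rangle$. If $b\ne v/\|v\|$, this derivative is negative along the geodesic from $b$ to $v/\|v\|$, which lies in $S$. This contradicts minimality, so $v=\|v\|\,b$. By convexity of $\varphi$, for all $y\in S$,

$$F_P(y)-F_P(b)\ge2\langle b-y,v\rangle=2\|v\|\,(1-\cos d(b,y))\ge\frac{4\cos r}{\pi^2}\,d(b,y)^2 .$$

Since $r>\pi/4$, there are interior points $z,a\in S$ with $d(z,a)>\pi/2$. Let $\gamma$ be the unit speed geodesic with $\gamma(0)=a$ that is orthogonal to the segment from $a$ to $z$. Then

$$\cos d(z,\gamma(s))=\cos d(z,a)\,\cos s .$$

As $\cos d(z,a)<0$, we get $d(z,\gamma(\pm s))<d(z,a)$ for small $s>0$. Take $x=\gamma(s)$ and $y=\gamma(-s)$. $\square$

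### 5.5 Proof of Theorem 7

For a finitely supported probability measure $\nu$ on $Z$, write $\bar\nu:=\int z\,d\nu(z)$ and $b_\nu:=b(f_\#\nu)$. Fix $x\in H$, and let $\psi(x):=\sup_\nu\Psi_x(\nu)$, with $\Psi_x$ as in (3.1).

*The supremum is finite.* For any $z_0\in Z$,

$$V(f_\#\nu)\le\int_Z\|z-z_0\|^2\,d\nu(z)=\int_Z\|z-x\|^2\,d\nu(z)+2\langle\bar\nu-x,\,x-z_0\rangle+\|x-z_0\|^2 .$$

Since $2\langle\bar\nu-x,x-z_0\rangle-\|\bar\nu-x\|^2\le\|x-z_0\|^2$, it follows that

$$\psi(x)\le2\|x-z_0\|^2. \tag{5.5}$$

*Definition of $g$.* Apply (5.2) and (2.1) to the mixture $(1-t)\nu'+t\nu$. We obtain, for all $\nu,\nu'$ and $t\in(0,1)$,

$$\psi(x)\ge(1-t)\Psi_x(\nu')+t\,\Psi_x(\nu)+c\,\theta_\alpha(t)\,d(b_{\nu'},b_\nu)^\alpha+t(1-t)\|\bar\nu'-\bar\nu\|^2. \tag{5.6}$$

Let $(\nu_n)$ be a maximizing sequence for $\Psi_x$. By (5.6) with $t=1/2$, the sequences $(b_{\nu_n})$ and $(\bar\nu_n)$ are Cauchy. Call their limits $g(x)\in S$ and $a(x)\in H$.

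In (5.6), take $\nu'=\nu_n$ and let $n\to\infty$. Then subtract $\psi(x)$, divide by $t$ and let $t\to0$. This gives, for every $\nu$,

$$\psi(x)-\Psi_x(\nu)\ge c\,d(g(x),b_\nu)^\alpha+\|a(x)-\bar\nu\|^2. \tag{5.7}$$

In particular, $g(x)$ does not depend on the maximizing sequence. If $x\in Z$, then $\Psi_x(\delta_x)=0$, while $\psi(x)\le0$ by (5.5). So (5.7) gives $g(x)=f(x)$.

*The estimate.* For $x,y\in H$ and every $\nu$,

$$\Psi_x(\nu)-\Psi_y(\nu)=4\langle\bar\nu,\,x-y\rangle-2\|x\|^2+2\|y\|^2 .$$

Apply (5.7) along a maximizing sequence for $\Psi_y$. In the limit,

$$\psi(x)-\psi(y)-4\langle a(y),\,x-y\rangle+2\|x\|^2-2\|y\|^2\ge c\,d(g(x),g(y))^\alpha+\|a(x)-a(y)\|^2 .$$

Add the same inequality with $x$ and $y$ exchanged, and divide by two. We find

$$c\,d(g(x),g(y))^\alpha\le2\langle a(x)-a(y),\,x-y\rangle-\|a(x)-a(y)\|^2\le\|x-y\|^2 .\qquad\square$$

### 5.6 Proof of Theorem 8

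Suppose first that $X$ is finite, with at least two points. Let $w=(w_{xy})$ be symmetric weights on $X$, with $w_{xx}=0$ and $w_{xy}>0$ for $x\ne y$. Double sums below run over ordered pairs.

Let $h_x$ be the law of the first point of $Z$ visited by the random walk that starts at $x$ and has transition probabilities proportional to $w$. The family $(h_x)$ is the unique solution of

$$h_z=\delta_z\quad(z\in Z),\qquad\sum_{y\in X}w_{xy}(h_y-h_x)=0\quad(x\notin Z), \tag{5.13}$$

and it depends continuously on $w$. Define the effective weights on $Z$ by

$$\bar w_{zz'}:=\sum_{y\in X}w_{zy}\,h_y(z').$$

We first compare energies in the target, and then in the domain.

**Lemma 17.** *Let $P_x:=f_\#h_x$ and $b_x:=b(P_x)$. Then*

$$c\sum_{x,y\in X}w_{xy}\,d(b_x,b_y)^\alpha\le\sum_{z,z'\in Z}\bar w_{zz'}\,d(f(z),f(z'))^p .$$

*Proof.* By (2.4), we have $c\,d(b_x,b_y)^\alpha\le F_{P_y}(b_x)-V(P_y)$. Since $w$ is symmetric, summation gives

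$$c\sum_{x,y}w_{xy}\,d(b_x,b_y)^\alpha\le\sum_{x\in X}\ \sum_{y\in X}w_{xy}\big(F_{P_y}(b_x)-V(P_x)\big).$$

If $x\notin Z$, the inner sum vanishes, by (5.13) and the identity $F_{P_x}(b_x)=V(P_x)$. If $x=z\in Z$, then $b_x=f(z)$ and $V(P_x)=0$. The inner sum then equals $\sum_{z'}\bar w_{zz'}\,d(f(z),f(z'))^p$. $\square$

**Lemma 18.** *In both cases of Theorem 8,*

$$\sum_{z,z'\in Z}\bar w_{zz'}\,\rho(z,z')^r\le\Lambda\sum_{x,y\in X}w_{xy}\,\rho(x,y)^r .$$

*Proof.* If $Z=X$, then $\bar w=w$ and there is nothing to prove.

*Nonnegative curvature.* We argue by induction on $|X\setminus Z|$, using the star–mesh transformation of electrical networks. Pick $x\notin Z$ and let $W:=\sum_yw_{xy}$. For distinct $y,y'\in X\setminus\{x\}$, set

$$w'_{yy'}:=w_{yy'}+\frac{w_{xy}w_{xy'}}{W}.$$

Since $h_x=\sum_{y'}w_{xy'}h_{y'}/W$, we have, for every $y\ne x$,

$$\sum_{y'\ne x}w'_{yy'}(h_{y'}-h_y)=\sum_{y'\in X}w_{yy'}(h_{y'}-h_y).$$

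So $w'$ has the same hitting laws as $w$, and the same effective weights between distinct points of $Z$. By inequality (A.1),

$$\frac1W\sum_{y,y'}w_{xy}w_{xy'}\,\rho(y,y')^2\le2\sum_yw_{xy}\,\rho(x,y)^2 .$$

Therefore $\sum w'_{yy'}\rho(y,y')^2\le\sum w_{yy'}\rho(y,y')^2$, which completes the induction.

*Markov type.* This computation goes back to Ball (1992). Let $I:=X\setminus Z$. For $x\in I$, set $a_x:=\sum_{z\in Z}w_{xz}>0$.

For $s>0$ large enough, there is a stochastic matrix $A$ on $I$ whose off-diagonal entries are $w_{xy}/(s\,a_x)$. It is reversible with respect to $(a_x)$. Solving (5.13) gives, for $x\in I$,

$$h_x(z')=\sum_{y\in I}R_{xy}\frac{w_{yz'}}{a_y},\qquad R:=\big((1+s)\,\mathrm{Id}-sA\big)^{-1}=\sum_{t\ge0}\frac{s^t}{(1+s)^{t+1}}A^t .$$

The coefficients of this series form a probability distribution with mean $s$. So $R$ is stochastic and reversible with respect to $(a_x)$, and Markov type gives

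$$\sum_{x,y\in I}a_xR_{xy}\,\rho(x,y)^r\le M^rs\sum_{x,y\in I}a_xA_{xy}\,\rho(x,y)^r=M^r\sum_{x,y\in I}w_{xy}\,\rho(x,y)^r .$$

Moreover,

$$\bar w_{zz'}=w_{zz'}+\sum_{x,y\in I}w_{zx}R_{xy}\frac{w_{yz'}}{a_y}.$$

In the last sum, use $\rho(z,z')^r\le3^{r-1}\big(\rho(z,x)^r+\rho(x,y)^r+\rho(y,z')^r\big)$. With $\mathcal E(U,U'):=\sum_{x\in U,\,y\in U'}w_{xy}\,\rho(x,y)^r$, we get

$$\sum_{z,z'}\bar w_{zz'}\,\rho(z,z')^r\le\mathcal E(Z,Z)+3^{r-1}\big(\mathcal E(Z,I)+M^r\mathcal E(I,I)+\mathcal E(I,Z)\big)\le3^{r-1}M^r\,\mathcal E(X,X).\qquad\square$$

We can now prove the theorem. Let $E$ be the set of unordered pairs of distinct points of $X$. For $w\in\Delta_E^\circ$, define

$$G_{\{x,y\}}(w):=c\,d(b_x,b_y)^\alpha-\Lambda\,\rho(x,y)^r .$$

By Lemma 14, the map $h\mapsto b(f_\#h)$ is continuous on the compact simplex $\Delta_Z$. Hence $G$ is continuous and bounded. Lemmas 17 and 18, together with the hypothesis on $f$, give $\sum_ew_eG_e(w)\le0$.

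By Lemma 13, there is a sequence of weights along which $\limsup\max_eG_e\le0$. Pass to a subsequence along which every $h_x$ converges, say to $h_x^*\in\Delta_Z$. Then $g(x):=b(f_\#h_x^*)$ extends $f$ and satisfies the required inequality.

Finally, let $X$ be arbitrary and $S$ proper. Fix $z_0\in Z$. For $x\in X$, let $B_x$ be the closed ball with center $f(z_0)$ and radius $(\Lambda\rho(x,z_0)^r/c)^{1/\alpha}$.

For each finite $Y\subset X$ containing $z_0$, consider the maps $g\in\prod_{x\in X}B_x$ that agree with $f$ on $Y\cap Z$ and satisfy the required inequality on $Y$. They form a closed subset of this compact product. By the finite case, these subsets have the finite intersection property. Any map in their intersection is an extension of the required kind. $\square$

### 5.7 Proof of Theorem 11

*(a)* Let $A=(a_{ij})$ be stochastic and reversible with respect to $\pi$, and let $x_1,\dots,x_n\in S$. Set

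$$e_s:=\sum_{i,j}\pi_i(A^s)_{ij}\,d(x_i,x_j)^q,\qquad\bar e:=\frac1t\sum_{s=1}^te_s .$$

The triangle inequality gives $e_t\le2^{q-1}(e_s+e_{t-s})$. Averaging over $1\le s\le t$, and using $e_0=0$, we get $e_t\le2^q\bar e$.

Define

$$Q_i^s:=\sum_j(A^s)_{ij}\,\delta_{x_j},\qquad P_i:=\frac1t\sum_{s=0}^{t-1}Q_i^s,\qquad y_i:=b(P_i).$$

By (5.3), we have $\sum_i\pi_i\,d(x_i,y_i)^q\le2^q\bar e$. Moreover, $\sum_ja_{ij}P_j\le P_i+Q_i^t/t$ as measures. Hence, by (2.4),

$$c\sum_ja_{ij}\,d(y_i,y_j)^q\le V(P_i)+\frac1tF_{Q_i^t}(y_i)-\sum_ja_{ij}V(P_j).$$

On averaging against $\pi$, the variance terms cancel. Therefore

$$c\,t\sum_{i,j}\pi_ia_{ij}\,d(y_i,y_j)^q\le\sum_i\pi_iF_{Q_i^t}(y_i)\le2^{q-1}\Big(\sum_i\pi_i\,d(x_i,y_i)^q+e_t\Big)\le4^q\bar e .$$

This proves (A.2) with $N^q=2^q+4^q/c$.

*(b)* We may assume that $\gamma_+(A,d^q)$ is finite. Let $x_1,\dots,x_n,y_1,\dots,y_n\in S$, and define $e\ge0$ by

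$$e^q:=\frac1n\sum_{i,j}(A^t)_{ij}\,d(x_i,y_j)^q .$$

Set

$$P_i^s:=\sum_j(A^s)_{ij}\,\delta_{y_j},\qquad y_i^s:=b(P_i^s),\qquad v_s:=\frac1n\sum_iV(P_i^s).$$

Then $v_0=0$ and $v_t\le e^q$. Since $P_i^{s+1}=\sum_ja_{ij}P_j^s$, inequality (5.2) gives

$$v_{s+1}-v_s\ge\frac cn\sum_{i,j}a_{ij}\,d(y_i^{s+1},y_j^s)^q .$$

So $v_s\le e^q$ for all $s\le t$, and there is $s<t$ for which the right-hand side is at most $e^q/t$. For this $s$, the definition of $\gamma_+$ gives

$$\frac1{n^2}\sum_{i,j}d(y_i^{s+1},y_j^s)^q\le\frac{\gamma_+(A,d^q)}{c\,t}\,e^q. \tag{5.14}$$

Let $(I_k)$ and $(J_k)$ be independent Markov chains with transition matrix $A$ and uniform initial law. Consider the five random points

$$x_{I_0},\qquad y_{I_t},\qquad y^{s+1}_{I_{t-s-1}},\qquad y^s_{J_{t-s}},\qquad y_{J_t}.$$

The $L^q$ norms of the first, second and fourth consecutive distances are $e$, $v_{s+1}^{1/q}$ and $v_s^{1/q}$. Each is at most $e$. The third is bounded by (5.14). Since $I_0$ and $J_t$ are independent and uniform, Minkowski's inequality yields

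$$\Big(\frac1{n^2}\sum_{i,j}d(x_i,y_j)^q\Big)^{1/q}\le\Big(3+\Big(\frac{\gamma_+(A,d^q)}{c\,t}\Big)^{1/q}\Big)\,e .\qquad\square$$

### 5.8 Proof of Theorem 12

For integers $k,n\ge1$, equip $T:=(\mathbb Z/2k\mathbb Z)^n$ with the maximum $\rho$ of the cyclic distances in the coordinates. Let $e_1,\dots,e_n$ be its standard generators. The next lemma adapts the proof of Theorem 5 in Eskenazis, Mendel and Naor (2019).

**Lemma 19.** *Let $f:T\to S$ satisfy $d(f(x),f(y))\le\delta$ whenever $\rho(x,y)\le1$. Then there are $x\in T$ and $i\le n$ such that*

$$d(f(x),f(x+ke_i))\le4\delta+2k\Big(\frac{\delta^p}{c\,n}\Big)^{1/\alpha}.$$

*Proof.* Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and uniform on $\{0,1\}$. For $0\le i\le n$, let $P_i(x)$ be the law of $f(x+\sum_{j>i}\varepsilon_je_j)$, and set $f_i(x):=b(P_i(x))$. By (5.3), we have $d(f_i(x),f(x))\le2\delta$.

Since $P_{i-1}(x)=\frac12P_i(x)+\frac12P_i(x+e_i)$, inequalities (5.2) and (2.1) apply to this mixture. Write $\mathbb E_x$ for the average over $x\in T$. Summing over $i$, we obtain

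$$c\,2^{-\alpha}\sum_{i=1}^n\mathbb E_x\,d(f_i(x),f_i(x+e_i))^\alpha\le\mathbb E_x\,V(P_0(x))\le\delta^p .$$

So for some $i$, we have $\mathbb E_x\,d(f_i(x),f_i(x+e_i))\le2(\delta^p/(cn))^{1/\alpha}$. The triangle inequality along $x,x+e_i,\dots,x+ke_i$ gives the claim. $\square$

Let $\Phi:\mathcal P_2(\mathbb R^3)\to S$ be a map. By the theorem of Andoni, Naor and Neiman recalled in Appendix A, and by dilation, for all $k$, $n$ and $s>0$ there is $\iota:T\to\mathcal P_2(\mathbb R^3)$ such that

$$s\sqrt{\rho(x,y)}\le W_2(\iota(x),\iota(y))\le2s\sqrt{\rho(x,y)} .$$

Let $\delta(s)$ be the supremum of $d(\Phi(\mu),\Phi(\nu))$ over pairs with $W_2(\mu,\nu)\le2s$. Apply Lemma 19 to $\Phi\circ\iota$, and let $n\to\infty$. Whenever $\delta(s)$ is finite, we obtain

$$\inf\big\{d(\Phi(\mu),\Phi(\nu)):\ W_2(\mu,\nu)\ge s\sqrt k\big\}\le4\,\delta(s). \tag{5.15}$$

If $\Phi$ is a coarse embedding, take $s=1$ and let $k\to\infty$. The left-hand side of (5.15) tends to infinity, while the right-hand side is fixed and finite.

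If $\Phi$ is a uniform embedding, take $s=k^{-1/2}$ and let $k\to\infty$. The left-hand side is a fixed positive number, while the right-hand side tends to zero.

Both cases are contradictory. $\square$

## A Background in metric geometry

### A.1 Nonnegative curvature

Let $(X,\rho)$ be a complete geodesic space of nonnegative curvature in the sense of Alexandrov. Examples include Hilbert spaces and $\mathcal P_2(\mathbb R^d)$. For all $x,x_1,\dots,x_n\in X$ and every probability vector $\lambda$,

$$\sum_{i,j}\lambda_i\lambda_j\,\rho(x_i,x_j)^2\le2\sum_i\lambda_i\,\rho(x,x_i)^2. \tag{A.1}$$

This inequality is due to Lang and Schroeder (1997) and Sturm (1999). It is the only property of nonnegative curvature that we use.

### A.2 Markov type, cotype and spectral gaps

A stochastic matrix $A=(a_{ij})$ is *reversible* with respect to a probability vector $\pi$ if $\pi_ia_{ij}=\pi_ja_{ji}$ for all $i,j$. In the next two definitions, $A$ and $\pi$ range over all such pairs, $t$ over the positive integers, and $x_1,\dots,x_n$ over the space.

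A space $(X,\rho)$ has *Markov type* $r$ with constant $M$ (Ball, 1992) if

$$\sum_{i,j}\pi_i(A^t)_{ij}\,\rho(x_i,x_j)^r\le M^r\,t\sum_{i,j}\pi_ia_{ij}\,\rho(x_i,x_j)^r .$$

Trees and the spaces $L_u$, for $2\le u<\infty$, have Markov type 2 (Naor et al., 2006).

The space $S$ has *metric Markov cotype* $q$ with constant $N$ (Mendel and Naor, 2013) if one can always find $y_1,\dots,y_n\in S$ such that

$$\sum_i\pi_i\,d(x_i,y_i)^q+t\sum_{i,j}\pi_ia_{ij}\,d(y_i,y_j)^q\le\frac{N^q}t\sum_{s=1}^t\sum_{i,j}\pi_i(A^s)_{ij}\,d(x_i,x_j)^q. \tag{A.2}$$

The infimum of such $N$ is $N_q(S)$.

For a symmetric stochastic $n\times n$ matrix $A$, the quantity $\gamma_+(A,d^q)$ is the infimum of those $\gamma$ such that, for all $x_1,\dots,x_n,y_1,\dots,y_n\in S$,

$$\frac1{n^2}\sum_{i,j}d(x_i,y_j)^q\le\frac\gamma n\sum_{i,j}a_{ij}\,d(x_i,y_j)^q .$$

Finally, $S$ is *$q$-barycentric* with constant $c^{-1/q}$ if statement (d) of Theorem 3 holds with $p=\alpha=q$.

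### A.3 Embeddings

A map $\Phi:(X,\rho)\to(S,d)$ is a *coarse embedding* if there are nondecreasing functions $\omega_1,\omega_2:[0,\infty)\to[0,\infty)$, with $\omega_1(t)\to\infty$ as $t\to\infty$, such that

$$\omega_1(\rho(x,y))\le d(\Phi(x),\Phi(y))\le\omega_2(\rho(x,y))\qquad\text{for all }x,y\in X.$$

It is a *uniform embedding* if it is injective, and both $\Phi$ and its inverse on $\Phi(X)$ are uniformly continuous.

**Theorem** (Andoni, Naor and Neiman, 2018). *For every finite metric space $(X,\rho)$ and every $\varepsilon>0$, the space $(X,\sqrt\rho)$ embeds into $(\mathcal P_2(\mathbb R^3),W_2)$ with distortion at most $1+\varepsilon$.*

## References

A. Ahidar-Coutrix, T. Le Gouic, and Q. Paris. Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendible geodesics. arXiv:1806.02740, 2018. Numbering refers to the version dated July 24, 2018.

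A. Andoni, A. Naor, and O. Neiman. Snowflake universality of Wasserstein spaces. *Annales Scientifiques de l'École Normale Supérieure*, 51:657–700, 2018.

D. Azagra, E. Le Gruyer, and C. Mudarra. Kirszbraun's theorem via an explicit formula. *Canadian Mathematical Bulletin*, 64:142–153, 2021.

K. Ball. Markov chains, Riesz transforms and Lipschitz maps. *Geometric and Functional Analysis*, 2:137–172, 1992.

Y. Boukhateb, V.-E. Brunel, and A. J. Stromme. Geometry and barycenters in large CAT(κ) spaces. arXiv:2610.17909, 2026.

V.-E. Brunel and J. Serres. Finite sample bounds for barycenter estimation in geodesic spaces. arXiv:2502.14069, 2025.

G. Debreu. *Theory of Value*. Wiley, 1959.

A. Eskenazis, M. Mendel, and A. Naor. Nonpositive curvature is not coarsely universal. *Inventiones Mathematicae*, 217:833–886, 2019.

M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fundamenta Mathematicae*, 22:77–108, 1934.

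U. Lang and V. Schroeder. Kirszbraun's theorem and metric spaces of bounded curvature. *Geometric and Functional Analysis*, 7:535–560, 1997.

T. Le Gouic, Q. Paris, P. Rigollet, and A. J. Stromme. Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *Journal of the European Mathematical Society*, 25:2229–2250, 2023.

M. Mendel and A. Naor. Spectral calculus and Lipschitz extension for barycentric metric spaces. *Analysis and Geometry in Metric Spaces*, 1:163–199, 2013.

A. Naor, Y. Peres, O. Schramm, and S. Sheffield. Markov chains in smooth Banach spaces and Gromov-hyperbolic metric spaces. *Duke Mathematical Journal*, 134:165–197, 2006.

A. Naor and L. Silberman. Poincaré inequalities, embeddings, and wild groups. *Compositio Mathematica*, 147:1546–1572, 2011.

S.-I. Ohta. Convexities of metric spaces. *Geometriae Dedicata*, 125:225–250, 2007.

OpenAI. Metric Markov cotype two of $\ell_1$. Preprint, github.com/openai/math, 2026.

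G. Pisier. Martingales with values in uniformly convex spaces. *Israel Journal of Mathematics*, 20:326–350, 1975.

S. Reich and S. Simons. Fenchel duality, Fitzpatrick functions and the Kirszbraun–Valentine extension theorem. *Proceedings of the American Mathematical Society*, 133:2657–2660, 2005.

C. Schötz. Weighted power Fréchet means in metric spaces with curvature bounded above. arXiv:2610.00501, 2026.

K.-T. Sturm. Metric spaces of lower bounded curvature. *Expositiones Mathematicae*, 17:35–47, 1999.

K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. *Contemporary Mathematics*, 338:357–390, 2003.

T. van Erven, P. D. Grünwald, N. A. Mehta, M. D. Reid, and R. C. Williamson. Fast rates in statistical and online learning. *Journal of Machine Learning Research*, 16:1793–1861, 2015.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56:153–173, 1998.
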